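# Sharp Estimates of the Average Cost of Local Search on Unimodal Pseudoboolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antamoshkin and Semenkin (1998) estimated the number of distinct points that steepest descent evaluates on a unimodal function of $n$ Boolean variables, averaged over the initial point. Their upper bound is $2^n-\Theta(n^2)$. We determine how far it can be lowered. The average never exceeds $2^{n-1}+n$, and there are injective unimodal functions for which it equals $2^{n-1}+n-o(n)$ as $n\to\infty$. The lower bound holds for every descent that evaluates all neighbours of its current point. It rests on a new code: a chordless cycle that dominates the cube and has the asymptotically least possible length $(1+o(1))2^n/n$. A variant of the construction gives a unimodal function on which first-improvement search with random scanning order evaluates $(1-o(1))2^n$ distinct points on the average.

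**Key words:** unimodal pseudoboolean functions, local search, lower bounds, snake-in-the-box codes, covering codes.

## 1. Introduction

Antamoshkin and Semenkin (1998) studied steepest descent on unimodal pseudoboolean functions. They could not exclude that it degenerates into an examination of the whole cube, and so they averaged its cost over the initial point. Their Theorem 3 bounds this average, for unimodal different-valued functions and $n\geqslant5$, by

$$T_3=2^n-\frac{n^2+3n-2}{2}+\frac{2n^3+n^2-4n+3}{2^n}. \tag{1}$$

The aim of the present paper is to find the true worst-case value of this average and to see how it depends on the rule for choosing the next point.

Long descents are well known. Horn, Goldberg and Deb (1994) built unimodal functions with exponentially long paths, and Kaznatcheev and Volgering (2026) obtained such paths from constraint graphs of pathwidth three. Any chordless path in the cube can serve as a forced descent (see, e.g., Kaznatcheev, 2024). Such a path can contain a constant fraction of the cube (Evdokimov, 1969; Abbott and Katchalski, 1991), and Taylor (2026) has raised the fraction to $17/48$. It follows that the worst average has order $2^n$, but this does not give its leading constant. General query lower bounds cannot give it either, since algorithms other than plain descent need only $o(2^n)$ evaluations (Aldous, 1983; Llewellyn, Tovey and Trick, 1989).

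The extremal behaviour turns out to come from a very short chordless path whose neighbourhood is the whole cube. Kabatyanskii and Panchenko (1988) showed that the cube has dominating sets of $(1+o(1))2^n/n$ points. The same size is attained by dominating paths and cycles (Blass *et al.*, 2001) and by connected dominating sets (Griggs, 2019). These results allow chords, and a chord is a shortcut for steepest descent. We strengthen them by excluding all chords. We know of no earlier result of this kind.

We consider the problem

$$f(X)\longrightarrow\min,\qquad f:B_2^n\longrightarrow R^1,\qquad B_2^n=\{0,1\}^n,$$

where $f$ is accessible only through its values. Computed values are stored, so the cost of a run is the number of distinct points evaluated. The initial point is uniformly distributed. Let $T(n)$ be the largest average cost of steepest descent over all injective unimodal functions. Our main result is

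$$2^{n-1}+n-O(n\varepsilon_n)\leqslant T(n)\leqslant 2^{n-1}+n,\qquad \varepsilon_n=\frac{(\log\log n)^2}{\log n}. \tag{2}$$

Section 2 constructs the dominating chordless cycle (Theorem 1). Section 3 proves the two sides of (2) (Theorems 2 and 3). It then shows that the leading term $2^n$ of (1) is attained by random first-improvement search (Theorem 4). Section 4 discusses the scope of these results.

## 2. Some Notions and Auxiliary Results

We regard $B_2^n$ both as a graph and as a vector space over $GF(2)$. The number of ones in $X$ is denoted by $\|X\|$. Logarithms are binary.

DEFINITION 1. Two points are *neighbours* if they differ in one coordinate. The set of neighbours of $X$ is $O_1(X)$. We put $N[X]=O_1(X)\cup\{X\}$ and $N[A]=\bigcup_{X\in A}N[X]$.

DEFINITION 2. A set $A\subset B_2^n$ is *independent* if it contains no two neighbours, and *dominating* if $N[A]=B_2^n$. It is a *snake* if it induces a path, and a *coil* if it induces a cycle.

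REMARK 1. A dominating set has at least $2^n/(n+1)$ points.

DEFINITION 3. An injective function is *unimodal* if every point except its minimum point has a neighbour with a smaller value. Such a function is also unimodal and different-valued in the sense of Antamoshkin and Semenkin (1998).

**Lemma 1** (Goddyn and Gvozdjak, 2003). *For all sufficiently large $p$, the cube $B_2^p$ has a Hamiltonian cycle in which no coordinate changes twice among any $\lfloor p-3\log p\rfloor$ consecutive points.*

DEFINITION 4. A *fall $q$-colouring* is a partition of the cube into $q$ independent dominating sets.

Fall colourings of cubes were studied by Laskar and Lyle (2009). The next lemma is obtained by inserting such a colouring into the construction of Kabatyanskii and Panchenko (1988). We include the whole argument.

**Lemma 2.** *The cube $B_2^\ell$ has an independent dominating set of at most $(1+O(\varepsilon_\ell))2^\ell/\ell$ points.*

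*Proof.* First let $b=2^a-1$ and $2^{a-1}\leqslant q\leqslant2^a-2$. We construct a fall $q$-colouring $\chi$ of $B_2^b$. Fix a nonzero $g\in GF(2)^a$, and label the first $b-1$ coordinates bijectively by $GF(2)^a\setminus\{0,g\}$. To a point assign $(\sigma,\beta)$, where $\sigma$ is the sum of the labels of its ones and $\beta$ is its last coordinate. Its neighbours receive $(\sigma,1-\beta)$ and all $(\sigma',\beta)$ with $\sigma'\notin\{\sigma,\sigma+g\}$.

Select $2^a-q\geqslant2$ of the pairs $\{\sigma,\sigma+g\}$, and let $\delta$ permute the selected pairs without fixed points. Give the point the colour $\delta^\beta(P)$ if $\sigma$ lies in a selected pair $P$, and the colour $\sigma+\beta g$ otherwise. There are $q$ colours, and neighbours have different colours. The point and its neighbours with the same $\beta$ carry every colour, except one when the pair of $\sigma$ is not selected. The remaining neighbour then has the missing colour.

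Now let $q$ be prime and identify the colours with $GF(q)$. Let $h_1,\dots,h_t$, where $t=(q^r-1)/(q-1)$, span the distinct one-dimensional subspaces of $GF(q)^r$. Colour $(Y_1,\dots,Y_t)\in(B_2^b)^t$ by $\sum_i\chi(Y_i)h_i$. Inverting a coordinate of $Y_i$ adds a nonzero multiple of $h_i$, and every such multiple occurs. This is a fall $q^r$-colouring of $B_2^{bt}$. It extends to every larger dimension: on adding a coordinate, permute the colours in the new half without fixed points.

It remains to choose the parameters. Put

$$L=\log\ell,\quad a=\lceil6\log L\rceil,\quad \epsilon=a^2/L,\quad \ell'=(1-\epsilon)\ell,\quad r=\lceil(\log\ell')/a\rceil,\quad x=(\ell')^{1/r}.$$

Then $2^{a-a^2/\log\ell'}\leqslant x\leqslant2^a$. For every large $y$ there is a prime in $[y-y^{2/3},y]$ (Ingham, 1937). Hence there is a prime $q\leqslant x-2$ with $q=x(1-O(L^{-2}))$. For large $\ell$ it satisfies $2^{a-1}\leqslant q\leqslant 2^a-2$ and $b/(q-1)\leqslant1+\epsilon$. Thus $bt\leqslant(1+\epsilon)\ell'\leqslant\ell$. Since $r\leqslant L$, we also have $q^r\geqslant(1-O(\epsilon))\ell$. The smallest colour class in $B_2^\ell$ is the required set. ∎

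From now on $n$ is sufficiently large. Put

$$p=\lfloor\tfrac13\log n\rfloor,\qquad w=\lceil\log n\rceil,\qquad m=2w+1,\qquad k=n-p-m.$$

Choose powers of two $\lambda$ and $M$ with $p/8<\lambda\leqslant p/4$ and $n^{2/3}\leqslant M<2n^{2/3}$. Put $K=2^p/\lambda$ and $\ell=\lfloor(k-M+1)/M\rfloor$. Then $\ell=\Theta(n^{1/3})$ and $\ell M=n-O(n^{2/3})$.

Write a point as $X=(u,v,z)\in B_2^p\times B_2^m\times B_2^k$, and let $\bar v$ consist of the $w$ leading coordinates of $v$. The copy of $B_2^k$ with fixed $(u,v)$ is a *fibre*. The intersection of a set with a fibre is its *trace* there.

Cut the cycle of Lemma 1 into *arcs* $S_1,\dots,S_K$ of $\lambda$ points each, with indices modulo $K$. Any two consecutive arcs together form a snake.

Let $F$ be a vector space of $M$ elements over $GF(2)$, and let $F'$ be a subspace of index 4. Divide the coordinates of $z$ into blocks $0,1,\dots,\ell$ and label them as follows:

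- block 0 is labelled bijectively by $F\setminus\{0\}$;
- each of the blocks $1,\dots,\ell-1$ is labelled bijectively by $F$;
- block $\ell$ takes the remaining coordinates and uses every element of $F$ once or twice.

The unit vector of block 0 with label $h$ is $e[h]$. The *syndrome* $s(z)\in F$ is the sum of the labels of the ones of $z$. Let $\pi(z)\in B_2^\ell$ list the parities of blocks $1,\dots,\ell$, and let $\rho(z)$ be the parity of $\|\pi(z)\|$. The sets of even and odd points of $B_2^\ell$ are $E_0$ and $E_1$.

DEFINITION 5. For an independent set $I\subset B_2^\ell$ and $c\in F$, put

$$A(I,c)=\{z\in B_2^k:\ \pi(z)\in I,\ s(z)=c\}.$$

We call $I$ the *type* of this set. This is a standard way of lengthening a covering code (see Cohen *et al.*, 1997).

**Lemma 3.** *The set $A(I,c)$ is independent and has $|I|2^{k-\ell}/M$ points. If $\pi(z)\in I$, then $N[z]$ contains exactly one of its points. If $\pi(z)$ has $j$ neighbours in $I$, then $z$ has at least $j$ neighbours in $A(I,c)$. In particular, $A(I,c)$ is dominating when $I$ is.*

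*Proof.* The map $(\pi,s)$ is linear and surjective, which gives the cardinality. Let $\pi(z)\in I$. Inverting a coordinate outside block 0 takes $\pi(z)$ out of $I$, while $z$ and the points $z+e[h]$ have every syndrome exactly once. This proves the second assertion and independence. Finally, a neighbour of $\pi(z)$ in $I$ specifies a block. Inverting a coordinate of that block with label $s(z)+c$ leads into $A(I,c)$. ∎

DEFINITION 6. Let $A\subset B_2^k$ be independent, let $A_1\subset A$, and let $e$ be a unit vector. Suppose that, for every $z\in A_1$, the only neighbour of $z+e$ in $A$ is $z$. Moving each $z\in A_1$ to $z+e$ is a *slide* from $A$ to $A'=(A\setminus A_1)\cup(A_1+e)$.

REMARK 2. The only edges in $A\cup A'$ are $\{z,z+e\}$ for $z\in A_1$. Hence $A'$ is independent and the reverse move is also a slide. By Lemma 3, translation by $e[h]$ is a slide from $A(I,c)$ to $A(I,c+h)$.

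**Lemma 4.** *Let $c\in F'$, $\beta\in GF(2)$, and $\gamma\in B_2^k$ with $1\leqslant\|\gamma\|\leqslant3$ and $s(\gamma)=0$. There is a sequence of at most 11 slides from $A(E_\beta,c)$ to $A(E_{\beta+\rho(\gamma)},c)$ that carries every $z$ to $z+\gamma$. Each intermediate set is dominating, and its points have at most two syndromes, all outside $F'$.*

*Proof.* The linear map $\sigma=(\rho,s)$ sends the unit vectors onto the nonzero elements of $GF(2)\times F$. Its level sets are the sets $A(E_\beta,c)$.

We first translate a level set $\sigma^{-1}(\alpha)$ by an arbitrary unit vector $e$. For $e$ in block 0, one slide suffices. Otherwise fix a nonzero $g\in F'$. Let $\eta(z)$ be the sum modulo 2 of the coordinates of $z$ corresponding to the unit vectors $e'\ne e$ with $\sigma(e')=\sigma(e)$. Put

$$\sigma'(z)=\sigma(z)+\eta(z)(0,g).$$

This map also sends the unit vectors onto the nonzero elements, so its level sets are independent and dominating. Moreover, $e$ is the only unit vector that it sends to $\sigma(e)$.

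The map $z\mapsto z+\eta(z)e[g]$ is a slide from $\sigma^{-1}(\alpha)$ to $(\sigma')^{-1}(\alpha)$. Translation of the latter set by $e$ is a slide, by the uniqueness just noted. The reverse of a slide of the first kind then leads to $\sigma^{-1}(\alpha+\sigma(e))$. Since $\eta(e)=\eta(e[g])=0$, the three slides carry $z$ to $z+e$. The syndromes in the first intermediate set differ from the initial one by $0$ or $g$. Those in the second differ from the final one by $0$ or $g$.

Now write $\gamma=e_1+\dots+e_r$ with $r\leqslant3$, and put $h_i=s(e_1+\dots+e_i)$. As $h_0=h_r=0$, some $d\in F$ lies outside all the cosets $h_i+F'$. Translate successively by $e[d],e_1,\dots,e_r,e[d]$. This takes at most $3r+2$ slides. All intermediate syndromes lie in the cosets $d+h_i+F'$, which differ from $F'$. ∎

We call this sequence of slides the *detour* by $\gamma$.

The next lemma is the main construction. Arranging layers along a Gray code is the classical way of building snakes (Evdokimov, 1969), and joining cycles by local exchanges is standard for Gray codes (see Mütze, 2023). Here the exchanges must create no chord and must preserve domination.

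**Lemma 5.** *For every nonempty independent set $I\subset B_2^\ell$ there are a coil $C\subset B_2^n$ and a division of the fibres into main and service fibres with the following properties.*

*(a) A service fibre has $\bar v=0$. The trace of $C$ on it dominates $B_2^k$ and has at most four syndromes.*

*(b) The trace on a main fibre contains $A(I,c)$ and is contained in $A(I,c)\cup A(I,c')$, for some $c,c'$ depending on the fibre. It equals $A(I,c)$ if $u$ is not an end of an arc.*

*(c) Some point can be deleted from $C$ without violating these conditions on the traces.*

*Proof.* We build a disjoint union of coils, provide places where they can be joined, and then join them.

*Step 1: a union of coils.* The space $Z=\{z:\rho(z)=0,\ s(z)=0\}$ has a basis $\gamma_1,\dots,\gamma_R$ of vectors of weight at most 3. Indeed, a nonzero vector of $Z$ has at least two ones, say at $e$ and $e'$. Either $e+e'\in Z$, or $e+e'+e''\in Z$ for a third unit vector $e''$. Adding this short vector lowers the weight, so the claim follows by induction. Let $\gamma_0$ be the unit vector of block 1 with label 0.

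Let $v_0,\dots,v_{2^m-1}$ be the cyclic reflected Gray code. The fibres with $v=v_i$ form *track $i$*. Tracks $0,\dots,2R$ are the service tracks, and the others are main tracks. Since $2R<2^{w+1}$, service tracks have $\bar v=0$. Note that $v_i$ and $v_{i'}$ can be neighbours only if $i+i'$ is odd.

Choose subspaces $F_1,F_2\subset F'$ with $F_1\cap F_2=\{0\}$, $|F_1|=K$ and $m<|F_2|\leqslant2m$. This is possible because $2mK\leqslant M/4$. Write $F_1=\{a_1,\dots,a_K\}$. Let the linear map $\theta:B_2^m\to F_2$ send the unit vectors to distinct nonzero elements, and put $c(i,j)=a_j+\theta(v_i)$. For every fixed $v$,

$$\text{the elements } c(i,j)\text{ with } v_i\in N[v],\ 1\leqslant j\leqslant K,\text{ are pairwise distinct.} \tag{3}$$

On each track we assign an independent subset of $B_2^k$, called a *load*, to every edge of the Hamiltonian cycle of $B_2^p$. The two loads meeting at a point $u$ will either coincide or differ by a slide, which is said to occur at $u$.

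Initially, service tracks have type $E_0$ and main tracks have type $I$. On a track $i$ of type $J$, the edges inside $S_j$ carry $A(J,c(i,j))$. The edge from $S_j$ to $S_{j+1}$ carries $A(J,c(i,j+1))$ if $i$ is even, and $A(J,c(i,j))$ if $i$ is odd. Slides therefore occur at the last points of the arcs on even tracks, and at the first points on odd tracks.

Next insert detours, placing their slides at the third, fifth, seventh, … points of an arc. We may assume $\lambda\geqslant32$.

- On track $2t$, for $1\leqslant t\leqslant R$, insert the detour by $\gamma_t$ in $S_1$.
- On track 0, insert the detour by $\gamma_0$ in both $S_1$ and $S_2$. After the first and before the second, this track has type $E_1$ in place of $E_0$.

No two slides on a track occur at consecutive points.

Let $G$ be the set whose trace on each fibre is the union of the two loads meeting there. By Remark 2, the only edges of $G$ inside a fibre are those of its slide. Edges between neighbouring fibres correspond to common points of their traces. There are three cases.

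1. The fibres are consecutive on one track. One of them has no slide, so their traces intersect exactly in the load between them.
2. The fibres are on one track $i$ and are not consecutive. Their arcs are then neither equal nor consecutive. A trace over $S_j$ uses only $c(i,j),c(i,j+1)$ from $F'$ when $i$ is even, and only $c(i,j-1),c(i,j)$ when $i$ is odd. Syndromes outside $F'$ occur only over $S_1\cup S_2$. Hence the traces are disjoint.
3. The fibres are on neighbouring tracks. The odd track uses only syndromes from $F'$, so the traces are disjoint by (3).

A point belonging to both loads of its fibre thus has one neighbour in each consecutive fibre. A point belonging to just one load has one neighbour in a consecutive fibre and one along the slide. So $G$ induces a disjoint union of cycles, each going round its track one or more times.

*Step 2: switches.* For every $i$ modulo $2^m$, we place a *junction* of tracks $i$ and $i+1$ between $S_j$ and $S_{j+1}$. We take $j=1$ for odd $i$ and $j=3$ for even $i$.

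Let $u$ be the last point of $S_j$ and $u'$ the first point of $S_{j+1}$. Let $v$ belong to the even track and $v'$ to the odd one, and let $J,J'$ be their types at the junction. Put $c=a_j+\theta(v)$, $e=e[a_j+a_{j+1}]$ and $e'=e[\theta(v+v')]$. Each $z\in A(J\cap J',c)$ defines an eight-cycle $P_1L_1P_2L_2P_3L_3P_4L_4$, called a *switch*:

$$\begin{aligned}
P_1&=(u,v,z), & L_1&=(u,v,z+e),\\
P_2&=(u',v,z+e), & L_2&=(u',v,z+e+e'),\\
P_3&=(u',v',z+e+e'),\qquad & L_3&=(u',v',z+e'),\\
P_4&=(u,v',z+e'), & L_4&=(u,v',z).
\end{aligned}$$

Different junctions use different fibres. Within a junction, the fibre and syndrome of a point determine its role, and the point then determines $z$. Hence the switches are pairwise disjoint.

The paths $P_1L_1P_2$ and $P_3L_3P_4$ lie in $G$, whereas $L_2,L_4\notin G$. Let $G^+$ be obtained by adding all the points $L_2,L_4$ to $G$. We claim that

$$\text{in } G^+\text{, each point } L_r \text{ is adjacent only to its two neighbours on its switch.} \tag{4}$$

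The fibre $(u',v)$ has no slide. By Lemma 3, the only point of $G$ adjacent to $L_2$ in this fibre is $P_2$. A neighbour in another fibre has the same syndrome as $L_2$, namely $a_{j+1}+\theta(v')$. By (3), such a neighbour in $G$ lies on the track of $v'$, so it is $P_3$. In the same way, the only neighbours of $L_4$ in $G$ are $P_4$ and $P_1$.

Added points in one fibre are nonadjacent by Lemma 3. The syndrome of an added point lies in one of the cosets $a_1+F_2,\dots,a_4+F_2$. This coset determines both its $u$-component and the parity of its track. So two added points with equal syndromes cannot lie in neighbouring fibres. This proves (4) for $L_2$ and $L_4$. It also shows that $L_1$ and $L_3$ gain no neighbours.

*Step 3: $G^+$ is connected.* Let $H_i$ be the trace of $G$ on track $i$ over the second point of $S_3$. Every cycle on that track meets $H_i$. For a service track, $H_i$ is a coset of $Z$.

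Passing an arc boundary, passing a whole detour, or crossing a switch between $P_1$ and $P_4$ adds to $z$ a vector independent of $z$. For $0\leqslant i<2R$, both types at the junction of tracks $i$ and $i+1$ are $E_0$, so the crossing is always available. Hence, for each service track, there is a vector $d_i$ such that $H_i=H_0+d_i$ and every $z\in H_0$ is connected in $G^+$ to $z+d_i\in H_i$.

Put $\omega=\sum_je[a_j+a_{j+1}]\in Z$. One turn round track 0 adds $\omega+\gamma_0+\gamma_0=\omega$ to $z$. For $1\leqslant t\leqslant R$, one turn round track $2t$ adds $\omega+\gamma_t$. Therefore every $z\in H_0$ is connected to $z+\gamma_t\in H_0$. Since these $\gamma_t$ span $Z$, all cycles on service tracks lie in one component.

Along a cycle on a main track, $\pi(z)$ has a constant value $y\in I$. Switches connect it to cycles with the same $y$ on the preceding and following main tracks. If $y\in E_0$, we pass through decreasing track numbers to the service track $2R$. If $y\in E_1$, we pass through increasing numbers to track $2^m-1$. Its junction with track 0 lies between $S_1$ and $S_2$, where track 0 has type $E_1$, so we can cross it. Thus $G^+$ is connected.

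*Step 4: joining the cycles.* In each switch of $G^+$, retain exactly one of the pairs $\{L_1,L_3\}$ and $\{L_2,L_4\}$. By (4), every such choice induces a union of cycles. Take a choice $C$ with the fewest cycles.

If the two retained points of a switch lay on different cycles, exchanging the pairs would merge these cycles. So the four points $P_r$ of each switch lie on one cycle. Restoring the omitted points therefore connects no two different cycles. Since $G^+$ is connected, $C$ is a single coil.

A junction fibre over $S_j$ on track $i$ keeps its whole load of syndrome $c(i,j)$. Its points $L_r$ have one other syndrome, and their values of $\pi$ belong to the type of the track there. All other fibres have the same traces as in $G$. Lemmas 3 and 4 now give (a) and (b). For (c), delete any retained point $L_r$. ∎

**Theorem 1.** *For all sufficiently large $n$, the cube $B_2^n$ contains a dominating coil and a dominating snake, each with at most $(1+O(\varepsilon_n))2^n/n$ points.*

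*Proof.* Apply Lemma 5 to the set $I$ from Lemma 2. By Lemma 3, every fibre is dominated by its own trace. The service fibres contain at most $4\cdot2^{n-w}/M\leqslant4\cdot2^n/(nM)$ points of $C$. The main fibres contain at most

$$\Big(1+\frac2\lambda\Big)\frac{|I|}{2^\ell}\cdot\frac{2^n}{M}\leqslant(1+O(\varepsilon_n))\frac{2^n}{n}$$

points. Property (c) gives the snake. ∎

By Remark 1, this length is asymptotically the least possible.

## 3. Algorithms and Their Efficiency

We begin with the steepest descent of Antamoshkin and Semenkin (1998).

**Algorithm 1.**

1. Choose $X^0$ uniformly in $B_2^n$ and set $r=0$.
2. Compute the values of $f$ on $N[X^r]$ that are not yet known.
3. If no neighbour has a smaller value than $X^r$, stop.
4. Let $X^{r+1}$ be a neighbour with the least value, breaking ties by any fixed rule. Increase $r$ by one and return to step 2.

Let $D(X)=\bigcup_rN[X^r]$ be the set evaluated when $X^0=X$. The average cost is $2^{-n}\sum_X|D(X)|$.

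REMARK 3. The original formulation skips only the points of $O_1(X^{r-2})$ at step $r$. The proof of (1), however, bounds the cost of a run by $2^n$, and so counts distinct points. This convention is necessary. Take a snake $Y_1,\dots,Y_L$ with $L=\Omega(2^n)$, put $f(Y_i)=-i$, and give the other points distinct positive values increasing with their distance from the snake. If repeated computations were charged, the average would be at least $(n-2)L(L-1)/2^{n+1}=\Omega(n2^n)$.

**Theorem 2.** *For every $n\geqslant1$ and every function $f$ on $B_2^n$, the average cost of Algorithm 1 is at most $2^{n-1}+n$.*

*Proof.* Put $\varphi(X)=\min_{Y\in N[X]}f(Y)$, and consider the run from $X$. If $Y\in D(X)\setminus N[X]$, then $Y\in N[X^r]$ for some $r\geqslant1$. Hence

$$\varphi(Y)\leqslant f(X^r)\leqslant f(X^1)=\varphi(X). \tag{5}$$

Equality throughout requires $r=1$, and so $Y\in O_1(X^1)$.

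Call distinct points $X,Y$ *mutual* if $Y\in D(X)$ and $X\in D(Y)$. If mutual points are not neighbours, applying (5) in both directions gives $\varphi(X)=\varphi(Y)$. Then $Y\in O_1(X^1)\setminus\{X\}$. So each point is mutual with at most $n+(n-1)$ others.

In $\sum_X|D(X)|$, each point counts itself once. A mutual pair contributes two, and any other pair contributes at most one. Thus

$$\sum_X|D(X)|\leqslant2^n+\binom{2^n}{2}+\frac{2^n(2n-1)}2=2^n(2^{n-1}+n).\qquad∎$$

This bound is smaller than (1) for every $n\geqslant5$. The next theorem shows that both of its terms are asymptotically exact.

**Theorem 3.** *For all sufficiently large $n$ there is an injective unimodal function on $B_2^n$ for which the average cost of Algorithm 1 is at least*

$$2^{n-1}+n-O(n\varepsilon_n).$$

*On this function the bound remains valid if step 4 is replaced by any rule that chooses a neighbour with a smaller value, even a rule that knows the whole function.*

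*Proof.* Let $Y_1,\dots,Y_L$ be the snake from Theorem 1. Since it is dominating,

$$\tau(X)=\max\{i:\ Y_i\in N[X]\}$$

is defined for every $X$. Put $f(Y_i)=-i$. Give the other points distinct positive values so that, among them, $\tau(X)<\tau(X')$ implies $f(X)<f(X')$. The function is unimodal with minimum point $Y_L$.

For $i<L$, the only better neighbour of $Y_i$ is $Y_{i+1}$. While a descent stays outside the snake, $\tau$ cannot increase. A descent from $X$ therefore first meets the snake at an index at most $\tau(X)$, and it visits all of $Y_{\tau(X)},\dots,Y_L$. Under any rule,

$$D(X)\supset N[X]\cup\{X':\ \tau(X')\geqslant\tau(X)\}. \tag{6}$$

Let $n_i=|\tau^{-1}(i)|$. By the Cauchy–Schwarz inequality, the number of ordered pairs $(X,X')$ with $\tau(X')\geqslant\tau(X)$ is

$$\frac12\Big(2^{2n}+\sum_in_i^2\Big)\geqslant2^{2n-1}\Big(1+\frac1L\Big).$$

Every edge whose ends have different values of $\tau$ supplies one further ordered pair in (6).

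Suppose both ends of an edge have $\tau=i$. They lie in $N[Y_i]$, and the cube has no triangles, so one of them is $Y_i$. But $\tau(Y_i)=i$ only for $i=L$. Thus at most $n$ of the $n2^{n-1}$ edges fail to contribute. The average cost is therefore at least

$$2^{n-1}+\frac{2^{n-1}}L+\frac n2-\frac n{2^n}.$$

It remains to substitute $L\leqslant(1+O(\varepsilon_n))2^n/n$. ∎

The same arguments determine the whole worst-case distribution of the cost to within $2n$.

COROLLARY 1. *Let $t_1\leqslant\dots\leqslant t_{2^n}$ be the costs of Algorithm 1 from all initial points. For every function and every $j$, we have $t_j\leqslant j+2n-1$. For the function of Theorem 3, we have $t_j\geqslant j$ for every $j$.*

*Proof.* List the points in nondecreasing order of $\varphi$. By (5), the run from the $j$th point evaluates at most $j-1$ points outside $N[X]\cup O_1(X^1)$, and this set has at most $2n$ points. For the second assertion, list the points in nonincreasing order of $\tau$ and apply (6). ∎

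Theorem 2 uses the choice of the best neighbour in an essential way. To see this, consider a common alternative.

**Algorithm 2** (random first improvement).

1. Choose the initial point uniformly and compute its value.
2. Inspect the neighbours of the current point in a fresh uniformly random order, computing values that are not yet known.
3. On finding the first better neighbour, move to it and return to step 2. If there is none, stop.

Each move goes to a uniformly chosen better neighbour.

**Theorem 4.** *For all sufficiently large $n$ there is an injective unimodal function on $B_2^n$ for which the expected number of distinct points evaluated by Algorithm 2 is at least*

$$\big(1-O(n^{-1/3}\log n)\big)\,2^n.$$

*Proof.* We construct a snake that passes next to almost every point many times. It will be sparse enough for a random descent to avoid it until the descent reaches its beginning.

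*The snake.* Let $q$ be the largest power of two with $qw\leqslant\ell$, so that $1/q=O(n^{-1/3}\log n)$. Choose a linear map $\psi$ from $B_2^\ell$ onto a space of $q$ elements. We require it to send no unit vector to zero and at least $w$ unit vectors to each nonzero element. The set

$$I=\{(1,1,1,0,\dots,0)\}\cup\{y:\ \psi(y)=0,\ \|y\|\geqslant5\}$$

is independent. Let $C$ be its coil from Lemma 5, and put

$$U=\{(u,v,z):\ \|\bar v\|\geqslant2\},\qquad V=\{(u,v,z)\in U:\ \|\pi(z)\|\leqslant1\}.$$

All fibres meeting $N[U]$ are main fibres. Hence points of $C\cap N[U]$ have $\pi(z)\in I$, and in particular $C\cap N[V]=\emptyset$.

The set $V$ is connected. Its $u$-component is free, and its $v$-component can be raised to the all-ones vector. Its $z$-component can be brought to $\pi(z)=0$ in at most one step. Any two points with $\pi(z)=0$ are joined by single inversions in block 0 and pairs of inversions within the other blocks.

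Choose $Y_1=(u,v,z)\in U$ such that $u$ is not an end of an arc and $\pi(z)=(1,1,0,\dots,0)$. This point has a neighbour in $V$. A neighbour in $C$ must arise by inverting a coordinate of block 3. By Lemma 5(b), exactly one such inversion leads into $C$. Call the resulting point $Y_2$. Delete from $C$ one of the two coil neighbours of $Y_2$, and add $Y_1$. This gives a snake $W=\{Y_1,\dots,Y_L\}$ with

$$W\cap N[V]=\{Y_1\},\qquad |W|\leqslant4\cdot2^n/M.$$

*The function.* Put $f(Y_i)=-i$. Give the other points distinct positive values, increasing in the following order, with ties ordered arbitrarily:

1. the points of $V$, by their graph distance from $Y_1$ inside $V\cup\{Y_1\}$;
2. the sets $U_j=\{X\in U\setminus W:\ \|\pi(z)\|=j\}$, for $j=2,\dots,\ell$;
3. the remaining points, by their distance from $U$.

Every point other than $Y_L$ has a better neighbour, so $f$ is unimodal.

*Reaching $Y_1$.* At most $\ell+2$ coordinates of $z$ carry any given label. By Lemma 5(b), a point of $U$ therefore has at most

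$$\Delta=2(\ell+2)+p+m+1=O(n^{1/3})$$

neighbours in $W$. A point of $U_j$ has at least $jM$ better neighbours outside $U_j$, obtained by inverting a coordinate in one of its $j$ odd blocks among $1,\dots,\ell$. Whatever the point from which the search leaves $U_j$, it enters $W$ on that move with probability at most $\Delta/(jM)$. Otherwise it enters $U_{j-1}$, or $V$ when $j=2$.

Once in $V$, the search stays there until it moves to $Y_1$. Taking the initial point into account, the probability of not visiting $Y_1$ is at most

$$\frac{w+1}{2^w}+\frac4M+\sum_{j=2}^{\ell}\frac{\Delta}{jM}=O(n^{-1/3}\log n). \tag{7}$$

*Following the snake.* From $Y_1$ the search traverses all of $W$. At each $Y_i$, any given neighbour is inspected with probability at least $1/2$. The scanning orders at different points are independent.

Suppose $X=(u,v,z)$ satisfies $\bar v\ne0$, $\|\pi(z)\|\geqslant6$ and $\psi(\pi(z))\ne0$. Then $\pi(z)$ has at least $w$ neighbours in $I$. By Lemmas 3 and 5(b), $X$ has at least $w-1$ neighbours in $W$. Given that $Y_1$ is visited, $X$ is left unevaluated with probability at most $2^{1-w}\leqslant2/n$.

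The fraction of points violating one of these three conditions is at most

$$2^{-w}+O(\ell^52^{-\ell})+1/q=O(n^{-1/3}\log n).$$

Together with (7), this proves the theorem. ∎

## 4. Concluding Remarks

The estimate (1) can be lowered to $2^{n-1}+n$, and neither coefficient in this expression can be reduced. Steepest descent thus never comes close to a total examination on the average for large $n$, but it can be forced to examine half of the cube. No other choice of a better neighbour improves the lower bound as long as whole neighbourhoods are evaluated. Random first improvement, although cheaper at each step, is asymptotically twice as costly in the worst case.

Antamoshkin and Semenkin (1998) also give an algorithm for functions with constancy sets. It coincides with steepest descent on injective functions, so Theorem 3 applies to it. Theorem 2 does not cover its procedure for leaving a constancy set.

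The upper bound holds in every dimension. The examples are asymptotic, and our parameters require very large $n$. We do not know whether $2^{n-1}+n-T(n)$ is bounded for infinitely many $n$. By the proof of Theorem 3, this would follow from dominating snakes of length $2^n/(n-O(1))$ in infinitely many dimensions.
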